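\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact Recovery of Locally Sparse Solutions\\ without Injectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a nonnegative matrix $U$ with sparse rows from $AUB^T$ by $\ell^{1,\infty}$-$\ell^{1,1}$-minimization. Heins, Moeller and Burger showed that locally 1-sparse matrices are minimizers if the dictionary $B$ is normalized and the forward operator $A$ is injective. We remove the injectivity assumption for moment dictionaries, which include uniformly sampled exponential and kinetic dictionaries. We also obtain uniqueness and allow $s$ basis vectors per pixel.

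Suppose that $A$ determines nonnegative $K$-sparse images on $M$ pixels, with null space constant $\kappa$. For fixed $s$, we prove that $O((1+M/K)(1+\log\kappa))$ time steps determine every locally $s$-sparse $U$ in which no basis vector is used by more than $K$ pixels. The result is deterministic and independent of the size and coherence of the dictionary. Examples show that the bound has the optimal order in $M$, $K$ and $\kappa$, and that normalization of $B$ alone does not suffice for any non-injective $A$.
\end{abstract}

\section{Introduction}

In dynamic and spectral imaging, the signal in a single pixel is often a nonnegative combination of very few vectors from a large dictionary. Let $A\in\R^{L\times M}$ be a forward operator acting on $M$ pixels, and let $B\in\R^{T\times N}$ contain $N$ basis vectors $b_j$ sampled at $T$ time steps. The data are
\[
W=A\widehat UB^T,\qquad \widehat U\in G:=\{U\in\R^{M\times N}\mid u_{ij}\ge0\text{ for all }i,j\}.
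\]
Heins, Moeller and Burger \cite{HMB} proposed to reconstruct $\widehat U$ by solving
\begin{equation}\label{eq:P}
\min_{U\in G}\ \alpha\max_i\sum_{j=1}^N u_{ij}+\beta\sum_{i=1}^M\sum_{j=1}^N u_{ij}
\qquad\text{s.t.}\qquad AUB^T=W,
\end{equation}
where $\alpha,\beta\ge0$. The prior information behind this model is the following.

\begin{defi}[Local Sparsity]
A matrix $U\in G$ is \emph{locally $s$-sparse} if each row has at most $s$ nonzero entries. Its \emph{occupancy} is the largest number of nonzero entries in a column.
\end{defi}

The recovery theorem in \cite[Section 3.2]{HMB} states that a locally 1-sparse $\widehat U$ solves \eqref{eq:P} if $A$ is injective and $B$ satisfies a scaling condition. That condition holds whenever all $b_j$ have Euclidean norm one, so the dictionary may be arbitrarily coherent. Injectivity, however, forces $L\ge M$, whereas the model was designed for $L<M$. This drawback is pointed out in \cite{HMB}. Our aim is to remove it while still allowing arbitrary coherence.

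\subsection{Contributions}

It is well known that nonnegativity can make a sparse solution of an underdetermined system unique, cf.\ \cite{DT,KDXH,WXT,KJ}. In particular, $2m+1$ moments determine a nonnegative measure with $m$ atoms, however close the atoms are. Eftekhari, Bendory and Tang \cite{EBT} extended this to tensor product measurements, using $2m+1$ samples in each of the two directions; see \cite{KR} for higher dimensions. In our setting $m$ is the number of nonzero entries of $\widehat U$, so this would require more time steps than active pixels. Morgenshtern and Cand\`es \cite{MC} allow a number of sources proportional to the amount of low-pass data, but they restrict the local density of the sources.

For general Kronecker measurements, the hierarchical isometry theorem of Roth et al.\ \cite{RFKEW} needs a restricted isometry property of $A$ whose order is the number of nonzero rows. If all pixels are active, this is again injectivity. The closest result that avoids injectivity is due to Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN}. They recover a fixed $M\times M$ matrix with $d$ nonzero entries per row and column, with high probability, from $L=T=O(\sqrt{dM}\log M)$. There both $A$ and $B$ are random sparse binary matrices, so prescribed coherent dictionaries are not covered.

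We consider dictionaries of Vandermonde type with arbitrary distinct nodes. We only assume of $A$ that it determines nonnegative $K$-sparse vectors, and we denote the associated null space constant by $\kappa$. Theorem \ref{th:main} shows that a locally $s$-sparse $\widehat U$ with $m\le sM$ nonzero entries and occupancy at most $K$ is the unique solution of \eqref{eq:P} as soon as
\begin{equation}\label{eq:T}
T\ \ge\ C\,s^2\,(s+\log\kappa)\Bigl(1+\frac mK\Bigr),
\end{equation}
where $C$ is an absolute constant. No separation or density condition is imposed on the nodes, and $N$ does not appear. For $s=1$, Theorem \ref{th:lower} shows that \eqref{eq:T} has the optimal order, including the logarithm.

As an example, fix $\delta\in(0,1)$ and let $A$ be a random binary matrix with about $\delta M$ rows. Then $K$ is proportional to $M$, and a number of time steps \emph{depending only on $\delta$} suffices for $s=1$. This holds even if all $M$ pixels are active and use $M$ different, arbitrarily similar basis vectors.

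In contrast to \cite{HMB}, we assume more about $B$ than normalization. Proposition \ref{prop:inj} shows that some such assumption is unavoidable for every non-injective $A$.

\subsection{Organization of this Work}

Section \ref{sec:basic} introduces the assumptions on $A$ and $B$. Section \ref{sec:exact} contains the recovery theorem and the matching lower bound. In Section \ref{sec:app} we verify the assumptions for kinetic dictionaries and for two classes of operators. A partition of unity needed in the main proof is constructed in Appendix \ref{app}.

\section{Basic Properties and Formulations}\label{sec:basic}

In this section we explain why the dictionary has to be restricted. We then formulate our assumptions and record what the classical argument yields under them. Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or tensor, and $z^-=\max\{-z,0\}$.

\subsection{Assumptions on the Dictionary}

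\begin{prop}[Normalization Alone Requires Injectivity]\label{prop:inj}
Let $A$ be non-injective, $T\ge2$ and $\alpha+\beta>0$. Then there are a dictionary with distinct unit columns and a locally 1-sparse $\widehat U$ of occupancy one which does not solve \eqref{eq:P}.
\end{prop}

\begin{proof}
Take $z\in\ker A$ with $z_{i_0}\ne0$ and a unit vector $w\in\R^T$. Choose distinct unit vectors $b_1,\dots,b_M$ such that $z_i\langle b_i,w\rangle<0$ whenever $z_i\ne0$. Let pixel $i$ use $b_i$ with coefficient $c_i$, where $c_{i_0}=2$ and $c_i=1$ otherwise. For small $t>0$, the vectors $y_i=c_ib_i+tz_iw$ satisfy $0<\norm{y_i}\le c_i$, and $\norm{y_{i_0}}<2$.

Add the vectors $y_i/\norm{y_i}$ to the dictionary, unless they are already present. Let $U$ represent $y_i$ in pixel $i$ by the single coefficient $\norm{y_i}$. Then $UB^T=\widehat UB^T+tzw^T$, so $U$ is feasible. Both its largest row sum and its total sum are smaller than those of $\widehat U$.
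\end{proof}

\begin{defi}[Moment Dictionary]
We call $B$ a \emph{moment dictionary} if
\[
b_j=d_j\,R\,(1,x_j,\dots,x_j^{T-1})^T,\qquad j=1,\dots,N,
\]
with distinct nodes $x_j\in\R$, factors $d_j>0$ and an invertible matrix $R\in\R^{T\times T}$.
\end{defi}

The factors $d_j$ absorb any normalization of the columns. We use the definition through the following consequence: if $U$ is feasible for \eqref{eq:P}, then
\begin{equation}\label{eq:ker}
\Bigl(\sum_{j=1}^N(u_{ij}-\hat u_{ij})\,d_j\,q(x_j)\Bigr)_{i=1}^M\in\ker A
\qquad\text{for every polynomial $q$ of degree less than $T$.}
\end{equation}
Indeed, $(d_jq(x_j))_j=B^Ty$ for some $y\in\R^T$, and $A(U-\widehat U)B^Ty=0$.

\subsection{Assumptions on the Forward Operator}

\begin{defi}[Nonnegative Null Space Property]
Let $K\ge1$ be an integer and $\kappa\ge1$. We say that $A$ satisfies $\mathrm{NSP}_+(K,\kappa)$ if
\begin{equation}\label{eq:nsp}
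\norm z_1\le\kappa\sum_{i\notin S}z_i^-
\qquad\text{for all }z\in\ker A\text{ and all }S\text{ with }|S|\le K.
\end{equation}
\end{defi}

\begin{rem}\label{rem:nsp}
By compactness, \eqref{eq:nsp} holds for some $\kappa$ if and only if every nonzero kernel vector has more than $K$ negative entries. This is the familiar necessary and sufficient condition for every nonnegative vector with at most $K$ nonzero entries to be the only nonnegative vector with its data, cf.\ \cite{KDXH,WXT}. Considering matrices with one nonzero column, we see that it is necessary, for any $B$, if every locally 1-sparse $\widehat U$ of occupancy at most $K$ is to be the only feasible point of \eqref{eq:P}. Injective matrices satisfy $\mathrm{NSP}_+(M,1)$.
\end{rem}

We need a vector-valued version of \eqref{eq:nsp}. The averaging argument is standard, cf.\ \cite{FG,LL}.

\begin{lem}[Vector-Valued Null Space Property]\label{lem:vec}
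Let $A$ satisfy $\mathrm{NSP}_+(K,\kappa)$. Let $Z_1,\dots,Z_M$ be vectors in a Euclidean space such that $(\langle\Lambda,Z_i\rangle)_i\in\ker A$ for all $\Lambda$. Then $\sum_i\norm{Z_i}\le\kappa\sum_{i\notin S}\norm{Z_i}$ whenever $|S|\le K$.
\end{lem}

\begin{proof}
By \eqref{eq:nsp}, $\sum_i|\langle\Lambda,Z_i\rangle|\le\kappa\sum_{i\notin S}|\langle\Lambda,Z_i\rangle|$. Average over $\Lambda$ in the unit sphere.
\end{proof}

\begin{rem}[The Classical Bound]\label{rem:classical}
Let $B$ be a moment dictionary and let $A$ satisfy $\mathrm{NSP}_+(K,\kappa)$. If $\widehat U$ has $N_0$ nonzero columns and occupancy at most $K$, then $T\ge2N_0+1$ implies uniqueness. To see this, apply \eqref{eq:ker} to the product of $(x-x_j)^2$ over the active nodes. The resulting kernel vector is nonnegative and hence zero, so $U$ uses active nodes only. Lagrange polynomials then show that every column of $U-\widehat U$ lies in $\ker A$, and \eqref{eq:nsp} gives $U=\widehat U$. Already for $s=1$, this argument may need $2M+1$ time steps.
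\end{rem}

\section{Exact Recovery of Locally $s$-Sparse Solutions}\label{sec:exact}

In this section we prove the recovery theorem and its sharpness. The idea is to split the parameter axis by a rational partition of unity so that each piece is large for at most $K$ pixels. We apply the null space property to each piece. The small remainders are then absorbed by means of nonnegativity.

\subsection{Localization and Moment Estimates}

The nodes may cluster at arbitrarily many scales, so the partition has to be adapted to them. We set $c_0:=1/16001$.

\begin{prop}[Adapted Partition of Unity]\label{prop:part}
Let $X\subset\R$ be finite, let $k\colon X\to\{0,\dots,K\}$ have sum $m$, and let $a\ge3$ be an integer. Then there are $n\le3604(1+m/K)$ polynomials $P_1,\dots,P_n$, positive on $\R$ and of degree at most $2an$, such that with $P=\sum_gP_g$ and $p_g=P_g/P$ the following hold:
\begin{enumerate}
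\item[(i)] the map $p=(p_1,\dots,p_n)$ is injective;
\item[(ii)] $\max_gp_g(x)\ge c_0$ for all $x\in X$;
\item[(iii)] for every $g$, the sum of $k(x)$ over all $x\in X$ with $p_g(x)>2^{-a}$ is at most $K$.
\end{enumerate}
\end{prop}

The proof is given in Appendix \ref{app}. For the rest of this subsection we fix such a map $p$ on a nonempty set $X$, and integers $s\ge1$ and $r\ge2s$. Define
\[
\Phi=\sum_{g=1}^np_g^{2r},\qquad f=\Bigl(1,\ p,\ \norm p^2,\ \frac{\Phi}{2r}\Bigr)\colon X\to\R^{n+3}.
\]
The vector $p$ lies in the probability simplex. As functions of $p$, the last two coordinates of $f$ have Lipschitz constants at most $2$ and $1$ there. Hence, on $X$,
\begin{equation}\label{eq:f}
c_0^{2r}\le\Phi\le1,\qquad\norm f\le2,\qquad\norm{f(x)-f(y)}^2\le6\,\norm{p(x)-p(y)}^2 .
\end{equation}
For a signed measure $\nu$ on $X$ we write $\nu(F)=\int F\,d\nu$ and introduce the seminorms
\[
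[\nu]_k:=\norm{\nu(f^{\otimes k})},\qquad k=0,1,2,\dots
\]
They are nondecreasing in $k$, because $f$ has a coordinate equal to one. For a univariate polynomial $E$, let $|E|$ be the sum of the absolute values of its coefficients. If $e$ is a coordinate of $f$, then $e^jf^{\otimes k}$ is a block of $f^{\otimes(k+j)}$. Together with \eqref{eq:f} this gives
\begin{equation}\label{eq:rules}
[E(e)\nu]_k\le|E|\,[\nu]_{k+\deg E},\qquad\text{and}\qquad[\nu]_k\le2^k\nu(1)\quad\text{if }\nu\ge0 .
\end{equation}

In the next three lemmas, $\nu$ is a signed measure on $X$ which is \emph{nonnegative outside a set $Y\subset X$ with $|Y|\le s$}. We list the points of $Y$ as $y_1,\dots,y_s$, with repetitions if necessary. If $Y$ is empty, we take arbitrary points of $X$. All constants are independent of $n$ and of the distances between the nodes. The use of Newton expansions and of squares vanishing on the atoms comes from the method of moments, cf.\ \cite{WY}.

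\begin{lem}[Higher Moments]\label{lem:high}
For all $k\ge0$ we have $[\nu]_k\le20^k[\nu]_{2s}$.
\end{lem}

\begin{proof}
We may assume $k>2s$. Let $\psi=\prod_{l=1}^s\norm{p-p(y_l)}^2$. Its $l$th factor is the inner product of $f$ with $(\norm{p(y_l)}^2,-2p(y_l),1,0)$, a vector of norm less than $3$. Since $\psi\ge0$ vanishes on $Y$,
\begin{equation}\label{eq:psi}
|\nu|(\psi)=\nu(\psi)\le3^s[\nu]_{2s}.
\end{equation}
Let $v_1,\dots,v_{2s}$ be the list $f(y_1),f(y_1),\dots,f(y_s),f(y_s)$. We expand $f^{\otimes k}$ from left to right. In a term that already contains $j<2s$ differences, we split the next factor as $f=v_{j+1}+(f-v_{j+1})$. Once a term contains $2s$ differences, we leave its remaining factors unchanged. This produces at most $2^k$ terms, of two kinds.
\begin{enumerate}
\item A term with $2s$ differences has pointwise norm at most $2^k6^s\psi$, by \eqref{eq:f}. By \eqref{eq:psi}, its integral has norm at most $2^k18^s[\nu]_{2s}$.
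\item In a term with fewer than $2s$ differences, all other factors are constant. Multiplying out gives at most $4^s$ summands. Up to the order of the factors, each is the product of a constant tensor of norm at most $2^k$ and some $f^{\otimes j}$ with $j<2s$. The integral of the term thus has norm at most $2^k4^s[\nu]_{2s}$.
\end{enumerate}
Therefore $[\nu]_k\le4^k18^s[\nu]_{2s}$, and $18^s\le5^k$.
\end{proof}

\begin{lem}[Removal of the Weight]\label{lem:weight}
There is an absolute constant $C_1\ge1$ such that $[\nu]_{2s}\le C_1^{rs}[\Phi\nu]_{2s}$.
\end{lem}

\begin{proof}
Let $e=\Phi/(2r)$ be the last coordinate of $f$, and put $\omega=2rc_0^{-2r}$. Then $1/e\le\omega$ on $X$. Define polynomials $\chi$ and $H$ by
\[
\chi(t)=\prod_{l=1}^s\Bigl(1-\frac t{e(y_l)}\Bigr)^2=1-tH(t).
\]
Both have degree at most $2s$, and $|\chi|,|H|\le(1+\omega)^{2s}$. With $\nu'=e\nu$ we have $\nu=H(e)\nu'+\chi(e)\nu$. Since $\chi(e)\ge0$ vanishes on $Y$, we have $0\le\chi(e)\nu\le\omega\chi(e)\nu'$ as measures. The measure $\nu'$ is also nonnegative outside $Y$. Hence \eqref{eq:rules} and Lemma \ref{lem:high} yield
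\[
[\nu]_{2s}\le(1+\omega)^{2s}\bigl([\nu']_{4s}+4^s\omega[\nu']_{2s}\bigr)
\le(1+\omega)^{2s}\bigl(20^{4s}+4^s\omega\bigr)[\nu']_{2s}.
\]
It remains to note that $\omega\le(2c_0^{-2})^r$ and $[\nu']_{2s}\le[\Phi\nu]_{2s}$.
\end{proof}

\begin{lem}[Distant Pieces Are Almost Nonnegative]\label{lem:far}
Let $0<\theta\le1$ and $J=\{g\mid p_g\le\theta\text{ on }Y\}$. For $g\in J$ there are decompositions $p_g^{2r}\nu=\pi_g+\varepsilon_g$ with $\pi_g\ge0$ and
\[
\sum_{g\in J}[\varepsilon_g]_{2s}\le\bigl(C_2\sqrt\theta\bigr)^r[\nu]_{2s},\qquad C_2:=18\cdot20^3 .
\]
\end{lem}

\begin{proof}
If $Y$ is empty, take $\varepsilon_g=0$. Otherwise fix $g\in J$, and put $t_l=p_g(y_l)$ and $\bar t_g=\max_lt_l\le\theta$. Let $I_g$ be the Hermite interpolant of $t^r$ at $t_1,\dots,t_s$, of degree less than $s$. In its Newton form, the coefficient of $(t-t_1)\cdots(t-t_j)$ is a divided difference of order $j$. Its modulus is at most $\binom rj\bar t_g^{\,r-j}$. Since $r-s\ge r/2$,
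\[
|I_g|\le\sum_{j<s}\binom rj2^j\,\bar t_g^{\,r-j}\le3^r\theta^{r/2}\,\bar t_g\le3^r .
\]
Write $t^{2r}=(t^r-I_g(t))^2+E_g(t)$ with $E_g=2t^rI_g-I_g^2$, and set
\[
\pi_g=(p_g^r-I_g(p_g))^2\,\nu,\qquad\varepsilon_g=E_g(p_g)\,\nu .
\]
The square vanishes on $Y$, so $\pi_g\ge0$. Moreover, $\deg E_g\le2r$ and $|E_g|\le2\cdot3^r|I_g|$. Since $\sum_gp_g=1$, we have $\sum_{g\in J}\bar t_g\le s$. Now \eqref{eq:rules} gives
\[
\sum_{g\in J}[\varepsilon_g]_{2s}\le2s\,9^r\theta^{r/2}\,[\nu]_{3r}.
\]
The claim follows from Lemma \ref{lem:high} and $2s\le2^r$.
\end{proof}

\subsection{Exact Recovery for Non-Injective Operators}

\begin{thm}[Recovery of Locally $s$-Sparse Data]\label{th:main}
There is an absolute constant $C$ with the following property. Let $A$ satisfy $\mathrm{NSP}_+(K,\kappa)$, and let $B$ be a moment dictionary. Let $\widehat U\in G$ be locally $s$-sparse, $s\ge1$, with $m$ nonzero entries and occupancy at most $K$. If
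\[
T\ge C\,s^2\,(s+\log\kappa)\Bigl(1+\frac mK\Bigr),
\]
then $\widehat U$ is the only $U\in G$ with $AUB^T=A\widehat UB^T$. In particular, it is the unique solution of \eqref{eq:P} for all $\alpha,\beta\ge0$.
\end{thm}

\begin{proof}
\emph{1. Choice of parameters.} Let $a\ge3$ be the smallest integer such that $\theta=2^{-a}$ satisfies $C_1^sC_2\sqrt\theta\le1/4$. Let $r=2s+\lceil\log_2\kappa\rceil$. Apply Proposition \ref{prop:part} to $X=\{x_1,\dots,x_N\}$, where $k(x_j)$ is the number of nonzero entries in column $j$ of $\widehat U$. Since $a=O(s)$, $r=O(s+\log\kappa)$ and $n=O(1+m/K)$, a suitable absolute constant $C$ ensures
\begin{equation}\label{eq:deg}
T>12\,anrs .
\end{equation}

\emph{2. Kernel vectors.} Let $U\in G$ be feasible, and define
\[
\nu_i=\sum_{j=1}^N(u_{ij}-\hat u_{ij})\,d_j\,P(x_j)^{6rs}\,\delta_{x_j},\qquad
\mathcal E=\sum_{i=1}^M[\nu_i]_{2s}.
\]
The measure $\nu_i$ is nonnegative outside $Y_i=\{x_j\mid\hat u_{ij}>0\}$, and $|Y_i|\le s$. Let $Q$ be a polynomial in $n$ variables of total degree at most $6rs$. Then $P^{6rs}Q(p)$ is a univariate polynomial of degree at most $12anrs$. By \eqref{eq:ker} and \eqref{eq:deg},
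\begin{equation}\label{eq:ker2}
\bigl(\nu_i(Q(p))\bigr)_i\in\ker A .
\end{equation}
This applies to $p_g^{2r}$ and to every coordinate of $p_g^{2r}f^{\otimes2s}$, since their degrees in $p$ are at most $2r+4rs\le6rs$.

\emph{3. Localization.} Let $S_g$ be the set of pixels $i$ such that $p_g(x)>\theta$ for some $x\in Y_i$. Proposition \ref{prop:part}(iii) gives $|S_g|\le K$. By Lemma \ref{lem:far}, for $i\notin S_g$ we can write $p_g^{2r}\nu_i=\pi_{ig}+\varepsilon_{ig}$ with $\pi_{ig}\ge0$, where
\begin{equation}\label{eq:eta}
\eta_g:=\sum_{i\notin S_g}[\varepsilon_{ig}]_{2s}\qquad\text{satisfies}\qquad
\sum_{g=1}^n\eta_g\le\bigl(C_2\sqrt\theta\bigr)^r\mathcal E .
\end{equation}

\emph{4. Estimate for one piece.} Fix $g$ and let $z_i=\nu_i(p_g^{2r})$. Then $z\in\ker A$, and $z_i^-\le|\varepsilon_{ig}(1)|\le[\varepsilon_{ig}]_{2s}$ for $i\notin S_g$. Thus \eqref{eq:nsp} gives $\norm z_1\le\kappa\eta_g$, and consequently
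\[
\sum_{i\notin S_g}\pi_{ig}(1)\le\norm z_1+\eta_g\le2\kappa\eta_g .
\]
Since $\pi_{ig}\ge0$, \eqref{eq:rules} implies
\[
\sum_{i\notin S_g}[p_g^{2r}\nu_i]_{2s}\le4^s\cdot2\kappa\eta_g+\eta_g\le3\cdot4^s\kappa\,\eta_g .
\]
By \eqref{eq:ker2}, Lemma \ref{lem:vec} applies to $Z_i=\nu_i(p_g^{2r}f^{\otimes2s})$. It extends this estimate to all pixels:
\begin{equation}\label{eq:piece}
\sum_{i=1}^M[p_g^{2r}\nu_i]_{2s}\le3\cdot4^s\kappa^2\,\eta_g .
\end{equation}

\emph{5. Summation.} Combining Lemma \ref{lem:weight}, the triangle inequality, \eqref{eq:piece} and \eqref{eq:eta}, we find
\[
\mathcal E\le C_1^{rs}\sum_{g=1}^n\sum_{i=1}^M[p_g^{2r}\nu_i]_{2s}
\le3\cdot4^s\kappa^2\bigl(C_1^sC_2\sqrt\theta\bigr)^r\mathcal E
\le3\cdot4^{s-r}\kappa^2\,\mathcal E\le\frac34\,\mathcal E .
\]
Hence $\mathcal E=0$. By Lemma \ref{lem:high}, each $\nu_i$ annihilates all polynomials in $p$. As $p$ is injective and $X$ is finite, every function on $X$ is such a polynomial. Therefore $\nu_i=0$ for all $i$, which means $U=\widehat U$.
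\end{proof}

\begin{rem}
The proof uses $B$ only through \eqref{eq:ker}. It therefore applies to every dictionary whose row space contains that of a moment dictionary with enough time steps. Note also that the constraints of \eqref{eq:P} alone determine $\widehat U$ in this regime, so the choice of $\alpha$ and $\beta$ plays no role for exact data.
\end{rem}

\subsection{Necessity of the Number of Time Steps}

We now show that the dependence on $M$, $K$ and $\kappa$ cannot be improved under the assumptions of Theorem \ref{th:main}.

\begin{thm}[Failure with Fewer Time Steps]\label{th:lower}
Let $K\ge2$, $n\ge1$ and $1\le r\le K$ be integers, and put $M=8Kn$ and $\kappa=22^r$. There are a nonnegative matrix $A$ with $M$ columns satisfying $\mathrm{NSP}_+(K,\kappa)$, nodes in $(0,1)$, and a locally 1-sparse $\widehat U$ of occupancy two with the following property. For every moment dictionary with these nodes and
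\[
T\le nr=\frac1{8\log22}\,\frac MK\,\log\kappa,
\]
the matrix $\widehat U$ is not a solution of \eqref{eq:P} if $\alpha>0$, and it is not the unique solution if $\alpha=0$.
\end{thm}

\begin{proof}
\emph{1. Construction.} For small $\epsilon>0$, take the $N=4Kn$ nodes $c+\epsilon l$, where $c=1,\dots,n$ and $l=1,\dots,4K$. An affine change of variable moves them into $(0,1)$ and preserves degrees, so we may work with these nodes. To each node $x_j$ we attach two pixels $(j,+)$ and $(j,-)$. Put
\[
\mathcal V_\epsilon=\{z\in\R^M\mid z_{(j,\pm)}=\pm q(x_j)\text{ for a polynomial $q$ with }\deg q<nr\}.
\]
The orthogonal complement of $\mathcal V_\epsilon$ contains the vector of ones, so it has a basis of nonnegative vectors. Let these be the rows of $A$.

\emph{2. The limit $\epsilon\to0$.} Define $\mathcal V_0$ like $\mathcal V_\epsilon$, but use on each cluster $c$ a separate polynomial in $l$ of degree less than $r$. For each $c$ and $0\le k<r$, Hermite interpolation gives a polynomial $q_{ck}$ of degree less than $nr$ which equals $(x-c)^k+O((x-c)^r)$ near $c$ and vanishes to order $r$ at the other cluster centers. As $\epsilon\to0$, the value $\epsilon^{-k}q_{ck}(c'+\epsilon l)$ tends to $l^k$ if $c'=c$ and to $0$ otherwise. Thus a basis of $\mathcal V_\epsilon$ converges to a basis of $\mathcal V_0$.

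The minimum of $\sum_{i\notin S}z_i^-$ over $|S|\le K$ and over the $\ell^1$-unit sphere of a subspace depends continuously on that subspace. It therefore suffices to prove \eqref{eq:nsp} on $\mathcal V_0$ with a constant smaller than $22^r$.

\emph{3. The null space constant.} Fix $z\in\mathcal V_0$, a set $S$ with $|S|\le K$, and a cluster with polynomial $q$. For at least $3K$ indices $l$, neither of the two pixels belongs to $S$. Let $\Sigma$ be the sum of $|q(l)|$ over these indices. The cluster then contributes at least $\Sigma$ to $\sum_{i\notin S}z_i^-$.

At least $2K$ of these indices satisfy $|q(l)|\le\Sigma/K$. Taking every $\lfloor2K/r\rfloor$th of them, we obtain $l_0<\dots<l_{r-1}$ with $|l_j-l_{j'}|\ge|j-j'|K/r$. Lagrange interpolation gives, for $1\le l\le4K$,
\[
|q(l)|\le\frac\Sigma K\sum_{j=0}^{r-1}\frac{(4r)^{r-1}}{j!\,(r-1-j)!}
=\frac\Sigma K\,\frac{(8r)^{r-1}}{(r-1)!}\le\frac\Sigma K\,(8\mathrm e)^{r-1}.
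\]
The $8K$ pixels of the cluster thus contribute at most $8\cdot22^{r-1}\Sigma$ to $\norm z_1$. Summing over the clusters proves \eqref{eq:nsp} on $\mathcal V_0$ with constant $8\cdot22^{r-1}<22^r$.

\emph{4. Failure of recovery.} Let the pixels $(j,\pm)$ use the basis vector $b_j$, with coefficient $2$ in pixel $(1,-)$ and coefficient $1$ elsewhere. Let $D$ have the same support as $\widehat U$, with entry $\pm1/d_j$ in row $(j,\pm)$. If $T\le nr$, the columns of $DB^T$ lie in $\mathcal V_\epsilon=\ker A$. For small $t>0$, the matrix $\widehat U+tD$ is therefore feasible. It has the same total sum as $\widehat U$ and a smaller largest row sum.
\end{proof}

\begin{rem}\label{rem:count}
The range $r\le K$ is the relevant one: at $r=K$ the lower bound is $M/8$, and $2M+1$ time steps always suffice by Remark \ref{rem:classical}.

There is also a bound valid for all $A$ and $B$. Let $\widehat U$ have exactly one nonzero entry per row and a single largest entry. If $LT<M$, some $D\ne0$ supported in the support of $\widehat U$ satisfies $ADB^T=0$. The objective of \eqref{eq:P} is affine along $\widehat U+tD$ for small $|t|$, so $\widehat U$ is not the unique solution.
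\end{rem}

\section{Application to Dynamic Imaging}\label{sec:app}

In this section we give examples of dictionaries and operators covered by Theorem \ref{th:main}.

\subsection{Kinetic Modeling Dictionaries}

The basis functions used for dynamic positron emission tomography in \cite[Section 5.1]{HMB} have the form
\[
b_j(t)=\int_0^tC_A(\tau)\,\mathrm e^{-\lambda_j(t-\tau)}\,d\tau,
\]
with an input curve $C_A$ and distinct rates $\lambda_j$. Suppose that they are sampled at $t=\Delta,2\Delta,\dots,T\Delta$, and that $C_A$ takes a constant value $\gamma_l$ on the $l$th time step, with $\gamma_1\ne0$. Then
\[
b_j(k\Delta)=d_j\sum_{l=1}^k\gamma_l\,x_j^{k-l},\qquad x_j=\mathrm e^{-\lambda_j\Delta},\qquad d_j=\int_0^\Delta\mathrm e^{-\lambda_j\tau}\,d\tau .
\]
This is a moment dictionary, where $R$ is triangular with diagonal entries $\gamma_1$. Uniformly sampled exponential decays, as in lifetime imaging, also form a moment dictionary. The same holds for Gaussian spectral peaks of a common width, because $\mathrm e^{-(k\Delta-\lambda)^2}=\mathrm e^{-k^2\Delta^2}\mathrm e^{-\lambda^2}(\mathrm e^{2\Delta\lambda})^k$.

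\subsection{Underdetermined Forward Operators}

\begin{cor}[Binary Masks and Convolutions]
There are absolute constants $C',c'>0$ such that in each of the following cases, every locally 1-sparse $\widehat U$ of occupancy at most $K$ is the unique solution of \eqref{eq:P}, simultaneously for all moment dictionaries with $T\ge C'M/K$.
\begin{enumerate}
\item[(a)] The matrix $A$ consists of a row of ones and $L-1$ rows of independent uniform $\{0,1\}$-entries, where $1\le K\le M$ and $C'K\log(\mathrm eM/K)\le L\le M$. Here the statement holds with probability at least $1-2\mathrm e^{-c'L}$.
\item[(b)] The matrix $A$ is a periodic convolution on a grid of $M$ pixels. Its symbol is nonzero at frequency zero and vanishes at exactly $F$ frequencies, where $1\le F\le M/4$, and $K=\lfloor M/(4F)\rfloor$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases the entries of any $z\in\ker A$ sum to zero. Hence
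\[
\sum_{i\notin S}z_i^-\ge\tfrac12\norm z_1-\norm{z_S}_1 .
\]
In case (a), $\ker A$ lies in the kernel of an $(L-1)\times M$ matrix of independent signs. With the stated probability, this matrix, divided by $\sqrt{L-1}$, has restricted isometry constant $\delta_{2K}\le1/4$ \cite[Theorem 5.2]{BDDW}. By \cite[Lemma 2.2]{Can}, its kernel vectors satisfy $\norm{z_S}_1\le\sqrt2\,\delta_{2K}(1-\delta_{2K})^{-1}\norm{z_{S^c}}_1$ for $|S|\le K$. Thus $\norm{z_S}_1\le\norm z_1/3$, and $A$ satisfies $\mathrm{NSP}_+(K,6)$.

In case (b), the orthogonal projection onto $\ker A$ has entries of modulus at most $F/M$. Hence $\norm z_\infty\le(F/M)\norm z_1$ on $\ker A$. This gives $\norm{z_S}_1\le\norm z_1/4$, and $A$ satisfies $\mathrm{NSP}_+(K,4)$.

Theorem \ref{th:main} with $s=1$ and $m\le M$ completes the proof.
\end{proof}

In case (a), a total of $LT=O(M\log(\mathrm eM/K))$ measurements suffices, whatever the value of $N$. If $K$ is a fixed small fraction of $M$, this is $O(M)$, which is optimal by Remark \ref{rem:count}. In case (b), the loss of $F$ spatial frequencies is compensated by $O(F)$ time steps.

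\section{Conclusions}

For moment dictionaries, exact recovery of locally sparse matrices does not require an injective forward operator. It is enough that the operator determines nonnegative images on as many pixels as any one basis vector occupies. The number of time steps is then governed by $M/K$, and not by the size or coherence of the dictionary. For fixed local sparsity we determined its worst-case order.

Our results concern exact data. They give no uniform bound on the amplification of noise, which deteriorates when nodes approach each other. The absolute constants are large, and we do not claim that the dependence on $s$ is optimal. For strongly smoothing operators, $K$ may be so small or $\kappa$ so large that \eqref{eq:T} does not improve on Remark \ref{rem:classical}. We leave open whether Theorem \ref{th:main} extends to general Chebyshev systems, such as exponentials sampled at arbitrary times.

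\appendix

\section{Construction of the Adapted Partition of Unity}\label{app}

We prove Proposition \ref{prop:part}. The functions $p_g$ will be normalized inverse distance weights in the manner of Shepard \cite{She}. Their centers and widths come from the farthest point ordering of Gonzalez \cite{Gon}, a standard way to describe all scales of a point set with linearly many objects, cf.\ \cite{HM}.

\medskip\noindent\emph{Step 1: Markers.}
Scan $X$ from left to right and add up the values $k(x)$. Whenever the running sum exceeds $K/1802$, declare the current point a \emph{marker} and reset the sum to zero. If this gives fewer than three markers, add arbitrary real points until there are three. The set $\Xi$ of markers satisfies
\[
3\le|\Xi|\le1802\,m/K+3 .
\]
We call the components of $\R\setminus\Xi$ \emph{gaps}. The sum of $k$ over any gap is at most $K/1802$.

Order the markers as $\xi_0,\dots,\xi_\ell$, where $\xi_0$ is arbitrary and $\xi_g$ is a marker farthest from $\{\xi_0,\dots,\xi_{g-1}\}$. Denote this distance by $\rho_g$, and put $\rho_0=\infty$. The radii $\rho_g$ are nonincreasing, and
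\begin{equation}\label{eq:sep}
|\xi_g-\xi_{g'}|\ge\min\{\rho_g,\rho_{g'}\}\qquad\text{for }g\ne g' .
\end{equation}
Moreover, for every $\sigma>0$, each marker is at distance less than $\sigma$ from a marker of radius at least $\sigma$. For $1\le g\le\ell$ and $x\in\R$, define
\[
t_g(x)=\sqrt{\rho_g^2+(x-\xi_g)^2},\qquad w_g(x)=\frac{\rho_g}{t_g(x)^2},\qquad h(x)=\frac1{\max_gw_g(x)} .
\]

\medskip\noindent\emph{Step 2: Every pair of markers produces a large weight.}
We claim that for distinct markers $\xi,\xi'$ at distance $\sigma$, and for all $x\in\R$,
\begin{equation}\label{eq:pair}
\sigma\,h(x)\le15\max\{\sigma,|x-\xi|\}^2 .
\end{equation}
Choose markers of radius at least $\sigma/2$ at distance less than $\sigma/2$ from $\xi$ and from $\xi'$, respectively. They are distinct, and their distance is less than $2\sigma$. The later one in the ordering, say $\xi_g$, thus has $g\ge1$, $\sigma/2\le\rho_g<2\sigma$ and $|\xi_g-\xi|<3\sigma/2$. With $t=\max\{\sigma,|x-\xi|\}$ we get
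\[
\sigma h(x)\le\sigma\rho_g+\frac\sigma{\rho_g}(x-\xi_g)^2\le2t^2+2\Bigl(\frac{5t}2\Bigr)^2\le15t^2 .
\]

\medskip\noindent\emph{Step 3: Few weights are large at a given point.}
Fix $x$, which we suppress in the notation, and let $\lambda\ge1$. The set
\[
\mathcal G=\{g\ge1\mid hw_g\ge1/\lambda\}=\{g\ge1\mid t_g^2\le\lambda h\rho_g\}
\]
is nonempty. Let $g_0\in\mathcal G$ minimize $t_g$, and put $t=t_{g_0}$ and $\sigma_g=|\xi_g-\xi_{g_0}|$. By \eqref{eq:pair}, $\sigma_gh\le15\max\{\sigma_g,t\}^2$. We count the elements of $\mathcal G$ in two groups.
\begin{enumerate}
\item If $\sigma_g\le t$, then $\sigma_g\le15t^2/h$, while $\rho_g\ge t^2/(\lambda h)$. By \eqref{eq:sep} there are at most $30\lambda+1$ such indices.
\item If $\sigma_g>t$, then $h\le15\sigma_g\le30t_g$, and so $\rho_g\ge h/(900\lambda)$. Also $|x-\xi_g|\le t_g\le\lambda h$, because $t_g^2\le\lambda h\rho_g\le\lambda ht_g$. By \eqref{eq:sep} there are at most $1800\lambda^2+1$ such indices.
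\end{enumerate}
Hence $|\mathcal G|\le2000\lambda^2$. Grouping the indices according to $2^{-j-1}<hw_g\le2^{-j}$ and using $a\ge3$, we obtain
\begin{equation}\label{eq:sum}
1\le\sum_{g=1}^\ell\bigl(h(x)w_g(x)\bigr)^a\le\sum_{j\ge0}2000\cdot4^{j+1}8^{-j}=16000 .
\end{equation}

\medskip\noindent\emph{Step 4: A given weight is large on few gaps.}
Fix $g\ge1$. Let a gap contain a point $x$ with $h(x)w_g(x)>1/2$, that is, $t_g(x)^2<2h(x)\rho_g$. In particular $h(x)>\rho_g/2$. Let $\xi$ be the endpoint of this gap that lies between $\xi_g$ and $x$, possibly $\xi=\xi_g$. If $\xi\ne\xi_g$, then \eqref{eq:pair} for the pair $\xi_g,\xi$ gives $|\xi-\xi_g|\,h(x)\le15t_g(x)^2$. In either case
\[
|\xi-\xi_g|\le30\rho_g .
\]
If the gap is bounded, then \eqref{eq:pair} for its two endpoints shows that its length is at least $h(x)/15\ge\rho_g/30$.

On each side of $\xi_g$, the endpoints $\xi$ of such gaps are therefore $\rho_g/30$-separated and lie in an interval of length $30\rho_g$. So there are at most $2\cdot901=1802$ such gaps, and Step 1 yields
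\begin{equation}\label{eq:load}
\sum\bigl\{k(x)\ \big|\ x\in X\setminus\Xi,\ h(x)w_g(x)>1/2\bigr\}\le K .
\end{equation}

\medskip\noindent\emph{Step 5: The partition.}
To isolate the markers themselves, we add the narrow weights
\[
\tilde w_\xi(x)=\frac\tau{\tau^2+(x-\xi)^2},\qquad\xi\in\Xi,
\]
with $\tau>0$. The partition consists of the functions $w_g^a$, $1\le g\le\ell$, and $\tilde w_\xi^a$, $\xi\in\Xi$, each divided by the sum of all of them. We denote these quotients by $p_g$ and $p_\xi$. Their number is $n=2|\Xi|-1\le3604(1+m/K)$. Multiplying the weights by the product of their $n$ denominators gives the required positive polynomials of degree at most $2an$.

As $\tau\to0$, we have $\tilde w_\xi(\xi)\to\infty$ and $\tilde w_\xi(x)\to0$ for $x\ne\xi$. Since $X$ and $\Xi$ are finite, we can fix $\tau$ so small that
\[
p_\xi(\xi)\ge1-2^{-a}\quad\text{for }\xi\in\Xi,\qquad
\sum_{\xi\in\Xi}\bigl(h(x)\tilde w_\xi(x)\bigr)^a\le2^{-a}\quad\text{for }x\in X\setminus\Xi .
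\]
Property (ii) follows from the first inequality at the markers. At the other points of $X$ it follows from the second inequality and \eqref{eq:sum}.

For (iii), note that $p_\xi$ exceeds $2^{-a}$ on $X$ at most at the point $\xi$, and $k\le K$ there. If $p_g(x)>2^{-a}$ for some $x\in X$ and $1\le g\le\ell$, then $x$ is not a marker. Moreover $p_g\le(hw_g)^a$ by \eqref{eq:sum}, so $h(x)w_g(x)>1/2$. Thus (iii) follows from \eqref{eq:load}.

Finally, suppose that $p(x)=p(x')$. Then all weights change by the same factor between $x$ and $x'$. Hence there is $\lambda>0$ with
\[
\tau^2+(x-\xi)^2=\lambda\bigl(\tau^2+(x'-\xi)^2\bigr)\qquad\text{for all }\xi\in\Xi .
\]
Both sides are quadratic in $\xi$, and $|\Xi|\ge3$. Comparing coefficients gives $\lambda=1$ and $x=x'$, which proves (i). \qed

\end{document}
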